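# On the integrality of an extreme solution to dijoin, bibranching and crossing family systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C$ be a crossing family of vertex sets. A covering is a set of arcs that enters every member of $\mathcal C$. Schrijver determined the families for which, in every digraph, the maximum number of disjoint coverings equals the minimum size of a cut. We prove that for each of these families, and all nonnegative integer capacities, the linear program for packing coverings has an optimal solution that is both integral and an extreme point. The coverings it uses are linearly independent. This applies to dijoins of source–sink connected digraphs and to bibranchings. For a subclass of systems that includes bibranchings, the solution is the lexicomaximal one for a sequence of objectives that does not depend on the capacities. Supermodular colourings have the same extremality property.

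*Keywords:* dijoins, bibranchings, crossing families, integral extreme points, integer Carathéodory property

---

Let $M$ be a 0–1 matrix, and suppose that the packing problem

$$\max\{\mathbf 1x \mid Mx\le w,\ x\ge 0\} \tag{1}$$

has an integer optimal solution for every nonnegative integer vector $w$. We ask whether such a solution can be found among the extreme points.

Chandrasekaran and Tamir [3] gave a positive answer for balanced matrices, and for the covering problem of a perfect graph. In both cases a lexicographic choice among the optimal solutions is integral. For totally dual integral systems in general the answer is negative [2]. One knows only that $2d-2$ nonzero variables suffice in dimension $d\ge2$ [4, 17].

We answer the question for the following class of packing problems in digraphs. A nonempty family $\mathcal C$ of nonempty proper subsets of a finite set $V$ is *crossing* if $X\cap Y,\ X\cup Y\in\mathcal C$ whenever $X,Y\in\mathcal C$, $X\cap Y\neq\emptyset$ and $X\cup Y\ne V$. Given a digraph $D=(V,A)$, with parallel arcs allowed, let $\delta(X)$ be the set of arcs entering $X$. The sets $\delta(X)$, $X\in\mathcal C$, are the *cuts*. A *covering* is a set of arcs that meets every cut. The columns of $M$ will be the incidence vectors $\chi_J$ of the coverings $J$.

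**Theorem 1** (Schrijver [15]). *For a crossing family $\mathcal C$, the maximum number of disjoint coverings equals the minimum size of a cut in every digraph on $V$ if and only if*

> **(S)** *there are no $X_1,\dots,X_5\in\mathcal C$ with $X_1\subseteq X_2\cap X_3$, $\ X_2\cup X_3=V$, $\ X_3\cup X_4\subseteq X_5$ and $X_3\cap X_4=\emptyset$.*

This theorem contains Menger's theorem, Gupta's theorem on bipartite edge covers and Edmonds' theorem on disjoint arborescences. It also contains the packing theorems for bibranchings [14] and for dijoins of source–sink connected digraphs [6, 14].

We show that under (S), problem (1) always has an optimal extreme point that is integral (Theorem 5). At most $|A|$ different coverings are then needed. The main step concerns "two-sided" systems, such as bibranchings, for which we obtain a fixed lexicographic rule (Theorem 4). Unlike the rule of [3], it maximizes sums of variables. An example at the end shows that ordering the single variables can fail. We use Theorem 1 only for the necessity of (S).

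The closest earlier results are these. Gijswijt and Regts [9] obtained affinely independent integer decompositions for totally unimodular systems, polymatroids and their projections. Following Sebő [17], they raised the case of arborescences, which is a one-sided case of Theorem 4. Backman and Liu [1] constructed regular unimodular triangulations of matroid base polytopes. For arborescences, Gabow and Manu [8] bounded the number of different members of an optimal integer packing by $|A|+|V|-2$, and Leston-Rey [11] by $|A|$.

Several ideas below are borrowed. Dividing a decomposition according to one coordinate is the method of [9] and [1]. Lemma 3 extends the argument by which Tardos [18] splits off one colour of a supermodular colouring. Growing coverings one arc at a time comes from Lovász [12] and Frank [7], and with multiplicities from [8]. The operations in the proof of Theorem 5 follow the pattern of Schrijver's reductions [14, 15]. The point that lets these ideas work together is that the capacities of the arcs common to the two sides can be divided while all other capacities remain shared.

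We need some notation. We write $t^+=\max(t,0)$ and $w(B)=\sum_{a\in B}w(a)$. Sets are called *independent* if their incidence vectors are linearly independent. Consider any nonempty collection of cuts on a ground set $A$, its set $\mathcal J$ of coverings, and an integer $k\ge1$. For $x\in\mathbb R^{\mathcal J}$ put $u_x=\sum_J x_J\chi_J$, and let

$$P(w,k)=\Big\{x\ge0 \ \Big|\ \sum_J x_J=k,\ u_x\le w\Big\}.$$

A nonnegative integer vector $w$ is *admissible* if $w(C)\ge k$ for all cuts $C$. A cut is *tight* if equality holds, and a set $X$ is tight if $\delta(X)$ is. An admissible $w$ is *critical* if every $a$ with $w(a)>0$ lies in a tight cut.

**Lemma 2.**

(a) *Let $w$ be critical and $x\in P(w,k)$. Then $u_x=w$, and every covering in the support of $x$ is minimal and meets each tight cut exactly once. The point $x$ is extreme in $P(w,k)$ if and only if these coverings are independent.*

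(b) *Fix an order on $A$. For each admissible $w$ there is a critical $w^*\le w$ such that $u_x$ is lexicographically at least $w^*$ for all $x\in P(w,k)$. Hence $P(w^*,k)$, if nonempty, is the face of $P(w,k)$ on which $u_x$ is lexicominimal.*

**Proof.** (a) For a tight cut $C$ we have $k\le\sum_J x_J|J\cap C|=u_x(C)\le w(C)=k$. This gives the first assertions. Tight cuts exist because $w\neq0$. Hence every dependence $\sum\mu_J\chi_J=0$ on the support has $\sum\mu_J=0$, and the last assertion follows.

(b) Take the elements in order, and lower the current $w(a)$ by

$$\theta=\min\big(\{w(a)\}\cup\{w(C)-k \mid C\text{ a cut},\ a\in C\}\big).$$

The final vector $w^*$ is critical. At each step, every $x\in P(w,k)$ has $u_x(a)\ge w(a)-\theta$, since $k\le u_x(C)\le w(C)-w(a)+u_x(a)$ for each cut $C$ containing $a$. If equality holds, then $x$ is also feasible for the lowered vector. ∎

A *two-sided system* consists of a ground set $A$ partitioned into sets $E,A_1,A_2$, two digraphs $D_i=(V_i,E\cup A_i)$, and families $\mathcal F_i$ of subsets of $V_i$, not both empty. Thus each element of $E$ is an arc in both digraphs. For $i=1,2$ we require:

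> **(K1)** If $X,Y\in\mathcal F_i$ and $X\cap Y$ contains the head of an arc, then $X\cap Y,\ X\cup Y\in\mathcal F_i$.
>
> **(K2)** No member of $\mathcal F_i$ contains both ends of an arc of $E$.

The cuts are the sets $\delta(X)$, taken in $D_i$, for $X\in\mathcal F_i$ and $i=1,2$.

For instance, let $R,S$ partition the vertices of a digraph. A *bibranching* is an arc set in which every vertex of $S$ can be reached from $R$ and every vertex of $R$ can reach $S$. Let $E$ be the arcs from $R$ to $S$, let $A_1$ be the arcs inside $S$, and let $A_2$ be the arcs inside $R$. Reverse the arcs in $D_2$, and let $\mathcal F_1,\mathcal F_2$ consist of the nonempty subsets of $S$ and of $R$. The minimal coverings are then the minimal bibranchings.

For $X\in\mathcal F_i$, let $h(X)$ be the set of arcs of $D_i$ with head in $X$. For $y\in\mathbb R^E$ put $y[X]=y(h(X)\cap E)$. By (K2), this equals $y(\delta(X)\cap E)$. Submodularity will always refer to the pairs $X,Y$ in (K1). If $y\ge0$, then $X\mapsto (r-y[X])^+$ is supermodular, being a convex function of a monotone modular function.

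**Lemma 3.** *In a two-sided system, let $d$ be an integer function on the members of $\mathcal F_1$ and $\mathcal F_2$ that is submodular on each family. Let $r\ge0$ be an integer and let $z\in\mathbb Z^E$ satisfy $0\le z\le r$ and*

$$(r-z[X])^+\le d(X)\quad\text{for all }X. \tag{2}$$

*For an integer $\rho$ with $0\le\rho\le r$, let $Q_\rho$ be the set of $y\in\mathbb R^E$ such that, with $\rho'=r-\rho$ and $y'=z-y$,*

$$0\le y\le\rho,\qquad 0\le y'\le\rho',\qquad (\rho-y[X])^++(\rho'-y'[X])^+\le d(X)\ \text{ for all }X .$$

*Then $Q_\rho$ is a nonempty polytope with integer vertices. If $e\in E$ and $\rho=z(e)$, then its face $y(e)=\rho$ is nonempty.*

**Proof.** We may assume $r>0$. Then $(\rho/r)z\in Q_\rho$. By (2), the last constraint is equivalent to the two linear inequalities

$$\rho-y[X]\le d(X),\qquad \rho'-y'[X]\le d(X).$$

Let $y$ be a vertex, and suppose that the set $F$ of its noninteger coordinates is nonempty. On $F$ none of the bounds is attained, so $y$ and $y'$ are positive there. Call $X$ of the *first* or *second kind* if the first or second inequality holds with equality. Write $X_F=h(X)\cap F$. For a set of either kind, $y(X_F)$ is an integer.

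Let $X,Y\in\mathcal F_i$ be two such sets with $X_F\cap Y_F\ne\emptyset$. If they are of the same kind, then by submodularity so are $X\cap Y$ and $X\cup Y$. If $X$ is of the first kind and $Y$ of the second, then (2) gives

$$r-y[X]-y'[Y]=d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y)\ge r-y[X\cap Y]-y'[X\cap Y].$$

So $y$ vanishes on $E\cap h(X)\setminus h(Y)$, and $y'$ vanishes on $E\cap h(Y)\setminus h(X)$. Therefore $X_F=Y_F$.

It follows that the family $\mathcal T_i$ of all sets $X_F$, with $X\in\mathcal F_i$ of either kind, is closed under union and intersection of intersecting members. A maximal laminar subfamily $\mathcal L_i$ has the same linear span as $\mathcal T_i$. Indeed, otherwise take $T\in\mathcal T_i$ outside the span that properly overlaps as few members of $\mathcal L_i$ as possible, and let $L$ be one of these. Both $T\cap L$ and $T\cup L$ overlap fewer members, and $\chi_T=\chi_{T\cap L}+\chi_{T\cup L}-\chi_L$, a contradiction.

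Since $y$ is a vertex, $\mathcal L_1\cup\mathcal L_2$ spans $\mathbb R^F$. The incidence matrix of the union of two laminar families is totally unimodular [5]. Hence $y$ is integral on $F$, a contradiction.

For the last assertion take an integer point $\chi_{H}$ of $Q_1$. The hypotheses hold again for $r-1$, $z-\chi_H$ and $d(X)-(1-\chi_H[X])^+$. Repeating this, we get

$$z=\chi_{H_1}+\dots+\chi_{H_r},\qquad \sum_j(1-\chi_{H_j}[X])^+\le d(X)\ \text{ for all }X .$$

Exactly $\rho=z(e)$ of the sets $H_j$ contain $e$. Let $y$ be the sum of their incidence vectors. Then $y(e)=\rho$, and $y\in Q_\rho$ because $t\mapsto t^+$ is subadditive. ∎

**Theorem 4.** *For every two-sided system there is a sequence of linear functions $f_1,\dots,f_N$ on $\mathbb R^{\mathcal J}$ with the following property. For every integer $k\ge1$ and every admissible $w$, the polytope $P(w,k)$ is nonempty and has a unique point at which $(f_1,\dots,f_N)$ is lexicomaximal. This point is integral and extreme, and its support consists of independent minimal coverings.*

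**Proof.** The first functions are $-u_x(a)$, $a\in A$, in a fixed order. By Lemma 2(b), it then suffices to treat critical $w$.

The other functions come from successive refinements of a partition of $\mathcal J$ into *classes*, some of which may be empty. The refinements do not depend on $w$ or $k$. Given $w$ and $k$, we attach an integer $r_{\mathcal G}\ge0$ to each class $\mathcal G$. In Phase 1 we also attach a vector $z_{\mathcal G}\in\mathbb Z^E$. When a class is split, the data of its parts add up to its own data. Say that $x\in P(w,k)$ *fits* if, for all current classes,

$$x(\mathcal G)=r_{\mathcal G}\qquad\text{and, in Phase 1,}\qquad \sum_{J\in\mathcal G}x_J\chi_{J\cap E}=z_{\mathcal G}.$$

Each refinement introduces new functions and prescribes their values. We shall verify:

> (∗) If $x$ fits before the refinement, then its new values are lexicographically at most the prescribed ones. They are equal exactly when $x$ fits afterwards.

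At the end we exhibit an integer point that fits throughout and is the only point that fits the last partition. By (∗) it is the unique lexicomaximal point, and so it is extreme. Lemma 2(a) then gives the assertion about its support.

*Phase 1: the arcs of $E$.* Start with the single class $\mathcal J$, with $r=k$ and $z=w|_E$. Every $x\in P(w,k)$ fits, by Lemma 2(a). We maintain

$$0\le z_{\mathcal G}\le r_{\mathcal G},\qquad \sum_{\mathcal G}(r_{\mathcal G}-z_{\mathcal G}[X])^+\le w(\delta(X)\setminus E)\ \text{ for all }X. \tag{3}$$

This holds at the start because $w$ is critical.

Take the arcs $e\in E$ in order. Split the classes present when the turn of $e$ comes, one at a time: a class $\mathcal G$ is replaced by $\mathcal G'=\{J\in\mathcal G\mid e\in J\}$ and $\mathcal G\setminus\mathcal G'$. The new functions are the coordinates of

$$y_x=\sum_{J\in\mathcal G'}x_J\chi_{J\cap E}.$$

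Apply Lemma 3 with $r=r_{\mathcal G}$, $z=z_{\mathcal G}$, $\rho=z(e)$ and the submodular function

$$d(X)=w(\delta(X)\setminus E)-\sum_{\mathcal H\ne\mathcal G}(r_{\mathcal H}-z_{\mathcal H}[X])^+ .$$

Let $y$ be the lexicomaximal point of the face $y(e)=\rho$ of $Q_\rho$. It is integral. Attach $(\rho,y)$ to $\mathcal G'$ and $(r-\rho,z-y)$ to the other part. This preserves (3).

Suppose that $x$ fits before the split. Then $x(\mathcal G')=y_x(e)=\rho$. Every covering meets $\delta(X)$. So a class that has total weight $t$ under $x$, and uses the vector $v$ on $E$, uses at least $(t-v[X])^+$ units of the capacity of $\delta(X)\setminus E$. Summing over the classes after the split shows that $y_x$ lies in our face of $Q_\rho$. This proves (∗).

At the end of Phase 1 there is one class $\mathcal G=\{J\mid J\cap E=H\}$ for each $H\subseteq E$. The bounds in (3) give $z_{\mathcal G}=r_{\mathcal G}\chi_H$.

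*Phase 2: the other arcs.* Each class now has a *core* $B_{\mathcal G}$, which is contained in all its coverings. Initially the core is $H$. Every core $B$ will satisfy

$$B\cap h(X)\ne\emptyset\ \Longrightarrow\ B\cap\delta(X)\neq\emptyset\qquad\text{for all }X. \tag{4}$$

Initially this is (K2). Define residual capacities and slacks by

$$\tilde w=w-\sum_{\mathcal G}r_{\mathcal G}\chi_{B_{\mathcal G}},\qquad s(X)=\tilde w(\delta(X))-\sum_{\mathcal G:\ B_{\mathcal G}\cap\delta(X)=\emptyset}r_{\mathcal G}.$$

Both are nonnegative, the latter by (3), and $\tilde w$ vanishes on $E$.

Suppose that the core $B$ of some class $\mathcal G$ is not a covering. By a fixed rule choose such a class, a side $i$, and a member $Z\in\mathcal F_i$ that is maximal among those not entered by $B$. Take the arcs $a\in\delta(Z)\cap A_i$ in order. For each $a$, remove from $\mathcal G$ the coverings that contain $a$, and make them a new class $\mathcal G_a$ with core $B+a$. The new function is $x(\mathcal G_a)$. Transfer from $r_{\mathcal G}$ to the new class the integer

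$$\theta=\min\big(\{r_{\mathcal G},\ \tilde w(a)\}\cup\{s(X)\mid \text{both }a\text{ and }B\text{ enter }X\}\big). \tag{5}$$

The slacks appearing in (5) fall by $\theta$, and the others do not change. So $\tilde w$ and $s$ stay nonnegative and never increase.

The new core satisfies (4). Indeed, let $X\in\mathcal F_i$ contain the head of $a$, and suppose that $B$ does not enter $X$. By (K1) and (4), $X\cup Z$ is a member not entered by $B$. Hence $X\subseteq Z$, and $a$ enters $X$.

If $x$ fits before this step, then

$$\tilde w=\sum_{\mathcal H}\sum_{J\in\mathcal H}x_J\chi_{J\setminus B_{\mathcal H}}.$$

Thus $x(\mathcal G_a)$ is at most $\tilde w(a)$, and it is clearly at most $r_{\mathcal G}$. Let $X$ be as in (5). A class $\mathcal H$ whose core does not enter $X$ contributes at least $r_{\mathcal H}$ to $\tilde w(\delta(X))$, and $\mathcal G$ contributes at least $x(\mathcal G_a)$. Hence $x(\mathcal G_a)\le s(X)$. This proves (∗).

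When all the arcs $a$ have been tried, $\mathcal G$ contains no covering. We claim that also $r_{\mathcal G}=0$, so that the class can be discarded. Suppose that $r_{\mathcal G}>0$. By (5), every arc $a\in\delta(Z)$ with $\tilde w(a)>0$ then enters a *blocking* set, that is, a member of $\mathcal F_i$ of slack $0$ that $B$ enters. Such arcs exist, because $s(Z)\ge0$. So we can choose a minimal blocking set $X$ subject to $h(X)\cap h(Z)\ne\emptyset$.

By (K1), $X\cap Z\in\mathcal F_i$. By (4), this set is entered neither by $B$ nor by any core that does not enter $X$. Therefore

$$\tilde w(\delta(X\cap Z))\ge\tilde w(\delta(X))+r_{\mathcal G}.$$

So some arc $a$ with $\tilde w(a)>0$ goes from $X\setminus Z$ to $X\cap Z$. It enters a blocking set $Y$. By (4), the slack function is the sum of the submodular terms $\tilde w(\delta(\cdot))$ and $-r_{\mathcal H}(1-|B_{\mathcal H}\cap h(\cdot)|)^+$. Since

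$$0=s(X)+s(Y)\ge s(X\cap Y)+s(X\cup Y)\ge0,$$

we have $s(X\cap Y)=0$, and every term is modular on the pair $X,Y$. The term of $\mathcal G$ shows that $B$ meets $h(X\cap Y)$. Thus $X\cap Y$ is blocking. It contains the head of $a$ but not its tail, contrary to the choice of $X$. The claim follows.

Cores grow, so eventually every core is a covering. If a final class has $r>0$, then its core belongs to it. To see this, we need only check that the core avoids every arc $a$ that was tried while its class was still part of the remainder $\mathcal G$. After that trial $r_{\mathcal G}$ was positive. So either $\tilde w(a)=0$, or $a$ entered a set of slack $0$ that the core of $\mathcal G$ also entered. These conditions persist, and they force $\theta=0$ whenever $a$ is tried for a descendant of that remainder.

Give each final core with $r>0$ the weight $r$ of its class. This defines an integer point $x^*$, which lies in $P(w,k)$ since $\tilde w\ge0$, and which fits throughout. By Lemma 2(a), $\tilde w=0$ at the end. Hence a point that fits the last partition uses only the cores, and equals $x^*$. ∎

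There are finitely many bases, so the sequence in Theorem 4 can be replaced by one objective $\sum_j\varepsilon^jf_j$, with $\varepsilon>0$ independent of $w$ and $k$. By [10, Theorem 3.3], it induces a regular unimodular triangulation of the cone generated by the vectors $(\chi_J,1)$ and $(\chi_{\{a\}},0)$.

We now pass to all the families of Theorem 1.

**Theorem 5.** *Let $\mathcal C$ be a crossing family on $V$ that satisfies* (S). *Let $D=(V,A)$ be a digraph, and let $w$ be a nonnegative integer vector on $A$. Then the linear program* (1) *for packing coverings has an optimal solution that is integral and is an extreme point of the feasible region. Its value is $\min_{X\in\mathcal C}w(\delta(X))$, and its support consists of independent minimal coverings.*

**Proof.** We prove the following for each integer $k\ge1$.

> (∗∗) If $w$ is admissible, there are independent coverings $J_1,\dots,J_q$ and positive integers $r_1,\dots,r_q$ with $\sum r_j=k$ and $\sum r_j\chi_{J_j}\le w$.

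This suffices. Let $k$ be the minimum capacity of a cut, which bounds the value of (1). If $k=0$, take $x=0$. Otherwise apply (∗∗) to the vector $w^*$ of Lemma 2(b). By Lemma 2 we obtain an integer extreme point of $P(w^*,k)$. This polytope is a face of $P(w,k)$, which is the optimal face of (1).

Call $X\in\mathcal C$ *small* if there is no $Y\in\mathcal C$ such that $X\cup Y=V$ and $X\cap Y$ contains a member of $\mathcal C$. Call $X$ *large* if there is no $Y\in\mathcal C$ such that $X\cap Y=\emptyset$ and $X\cup Y$ lies in a member of $\mathcal C$. Condition (S) says that every member is small or large. Minimal members are small, and so is every member contained in a small member. Complementing all members and reversing all arcs preserves the cuts and interchanges small and large. We refer to this as *symmetry*.

We prove (∗∗) by induction on $|\mathcal C|$ and, for fixed $|\mathcal C|$, on $w(A)$. After lowering $w$ and deleting arcs, we may assume that $w$ is critical and positive.

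*Case 1: some tight member $U$ is neither minimal nor maximal in $\mathcal C$.* By symmetry, assume that $U$ is small. Put

$$\mathcal C'=\{X\in\mathcal C\mid X\subseteq U\},\qquad \mathcal C''=\{X\in\mathcal C\mid U\subseteq X,\ \text{ or }X\cap U=\emptyset,\ \text{ or }X\cup U=V\}.$$

Both are proper subfamilies of $\mathcal C$ that contain $U$, and both inherit (S). Both are crossing. For $\mathcal C''$, note that a set of the third type contains every set of the second type, and has union $V$ with every set of the first type.

Let $A'$ and $A''$ be the sets of arcs that enter a member of $\mathcal C'$ and of $\mathcal C''$. Then $A'\cap A''=\delta(U)$. Indeed, let an arc enter $X\in\mathcal C'$ and $Y\in\mathcal C''$. Then $X\cap Y$ is a member of $\mathcal C$ inside $U\cap Y$. As $U$ is small, $Y\cup U\neq V$. So $U\subseteq Y$, and the arc enters $U$.

Apply (∗∗) to $(\mathcal C',A')$ and to $(\mathcal C'',A'')$. Since $U$ is tight, each covering in either packing contains exactly one arc $a\in\delta(U)$, and those containing $a$ have total weight $w(a)$. For each $a$, match the two lists of coverings containing $a$ by an integer transportation plan whose support is a forest. The north-west corner rule gives such a plan. Give each union $J=J'\cup J''$ the weight of its pair. These weights sum to $k$ and respect $w$.

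Each $J$ covers $\mathcal C'\cup\mathcal C''$. For any other member $X$ we have $X\cap U\in\mathcal C'$ and $X\cup U\in\mathcal C''$, and so

$$|J\cap\delta(X)|\ge|J\cap\delta(X\cap U)|+|J\cap\delta(X\cup U)|-|J\cap\delta(U)|\ge1 .$$

Finally, $J\cap A'=J'$ and $J\cap A''=J''$. Hence the coefficients of a dependence among the unions sum to zero at every node of the forest, and so they all vanish. This settles Case 1.

From now on every tight member is minimal or maximal. Thus every arc enters a minimal or a maximal member. The members entered by a given arc are closed under union and intersection. So if $a$ enters a minimal member $N(a)$, then $N(a)$ lies in every member that $a$ enters. Likewise, if $a$ enters a maximal member $W(a)$, then $W(a)$ contains every member that $a$ enters. Partition $A$ as follows:

- $E$ consists of the arcs that enter both a minimal and a maximal member;
- $A_1$ consists of the arcs that enter no maximal member;
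- $A_2$ consists of the arcs that enter no minimal member.

*Case 2: there are arcs $a=(u,s)\in A_1$ and $b=(t,v)\in A_2$ with $N(a)\subseteq W(b)$ such that no member contains $u,s$ and avoids $t,v$.* Add a new arc $c=(t,s)$. Let

$$g=\chi_{\{a\}}+\chi_{\{b\}}-\chi_{\{c\}},\qquad \ell(X)=g(\delta(X)).$$

By hypothesis, a member entered by $c$ is entered by $a$ or $b$. A member entered by both $a$ and $b$ is entered by $c$. So $\ell(X)\in\{0,1\}$. Since $c$ enters $N(a)$ and $W(b)$, the function $\ell$ vanishes on all minimal and maximal members, and hence on all tight members. Therefore

$$\theta=\min\big(\{w(a),w(b)\}\cup\{w(\delta(X))-k\mid \ell(X)=1\}\big)$$

is a positive integer. Put $w(c)=0$ and $w'=w-\theta g$. Then $w'$ is admissible and has smaller total capacity. Let $J'_j$ and $r_j$ be given by (∗∗) for $w'$.

Let $\varphi$ be the linear map that sends $\chi_{\{c\}}$ to $\chi_{\{a\}}+\chi_{\{b\}}$ and fixes the other unit vectors. The support $J_j$ of $\varphi(\chi_{J'_j})$ is a covering in $D$, and

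$$\sum r_j\chi_{J_j}\le\sum r_j\varphi(\chi_{J_j'})\le\varphi(w')=w .$$

By Lemma 2(a), equality holds. So $\chi_{J_j}=\varphi(\chi_{J'_j})$.

Suppose that $\sum\mu_j\chi_{J_j}=0$. A tight cut for $w$ shows that $\sum\mu_j=0$. The kernel of $\varphi$ is spanned by $g$, so $\sum\mu_j\chi_{J'_j}=\gamma g$ for some $\gamma$. If $w'(a)=0$ or $w'(b)=0$, that coordinate gives $\gamma=0$. Otherwise some $X$ with $\ell(X)=1$ is tight for $w'$. Every $J'_j$ enters it exactly once, so $\gamma=\sum\mu_j=0$. As the $J_j'$ are independent, $\mu=0$. This settles Case 2.

*Case 3: neither of the above.* Then the following statement holds, and it is invariant under symmetry:

$$\text{if } a\in A_1,\ b\in A_2,\ N(a)\subseteq W(b),\ \text{ then some member contains both ends of } a\text{ and neither end of } b. \tag{6}$$

We construct a two-sided system on $E,A_1,A_2$, using two observations.

(i) *If $a\in E$, $X$ is small and $N(a)\subseteq X$, then $a$ enters $X$.* Indeed, $N(a)\subseteq X\cap W(a)$, so $X\cup W(a)\ne V$. This union is therefore a member, and $X\subseteq W(a)$ by maximality. So the tail of $a$ is not in $X$.

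(ii) *Let $X,Y$ be small members containing a common minimal member $N$. Then $X\cap Y$ and $X\cup Y$ are small members, and each minimal member inside $X\cup Y$ lies in $X$ or in $Y$.* Since $X$ is small, $X\cup Y\ne V$. So both sets are members, and $X\cap Y$ is small. A minimal member $N'\subseteq X\cup Y$ meets $X$, say. Then $N'\cap X$ is a member, so $N'\subseteq X$. Suppose now that $X\cup Y$ is not small. Then some member $Z$ with $Z\cup X\cup Y=V$ contains such an $N'$, say with $N'\subseteq X$. As $X$ is small, $Z\cup X$ is a member. It contains $N$ and has union $V$ with $Y$, contradicting that $Y$ is small.

Introduce a new vertex $p_N$ for each minimal member $N$. Form $D_1$ from the arcs of $E\cup A_1$ by moving the head of each arc $a$ to $p_{N(a)}$. Let $\mathcal F_1$ consist of the sets

$$\hat X=X\cup\{p_N\mid N\subseteq X\},$$

where $X$ is a small member entered by no arc of $A_2$. An arc enters $\hat X$ in $D_1$ exactly when it enters $X$ in $D$. Observation (i) gives (K2). Observation (ii) gives (K1), since an arc entering $X\cap Y$ or $X\cup Y$ enters $X$ or $Y$. Define $D_2$ and $\mathcal F_2$ by symmetry.

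Every cut of this system is a cut of $\mathcal C$, so $w$ is admissible for it. By Theorem 4, it remains only to show that each covering $J$ of the system covers $\mathcal C$. By symmetry, it is enough to show that every small member $X$ is entered by an arc of $J\cap(E\cup A_1)$.

We use induction on $|X|$. If no arc of $A_2$ enters $X$, then $\hat X\in\mathcal F_1$ and we are done. Otherwise let $b=(t,v)\in A_2$ enter $X$, so that $X\subseteq W(b)$. Since $b$ enters no minimal member, the minimal members inside $X$ avoid $v$. Let $X'$ be maximal among the members contained in $X\setminus\{v\}$. By induction, some $a\in J\cap(E\cup A_1)$ enters $X'$. Then $N(a)\subseteq X'\subseteq X$.

If $a\in E$, it enters $X$ by (i). Let $a=(u,s)\in A_1$, and suppose that $u\in X$. By (6), some member $Y$ contains $u,s$ and avoids $t,v$. The sets $X,X',Y$ all contain $s$ and avoid $t$, so $X'\cup(X\cap Y)$ is a member. It lies in $X\setminus\{v\}$ and contains $u\notin X'$, contrary to the choice of $X'$. Hence $a$ enters $X$. ∎

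Together with Theorem 1, this shows that asking for an extreme point excludes none of Schrijver's families.

**Corollary 6.** *For a crossing family $\mathcal C$ on $V$ the following are equivalent.*

1. *In every digraph on $V$, the maximum number of disjoint coverings equals the minimum size of a cut.*
2. *For every digraph on $V$ and all nonnegative integer capacities, the feasible region of* (1) *has an integer extreme point whose value is the minimum capacity of a cut.*

**Proof.** By Theorem 1, statement 1 implies (S), and Theorem 5 then gives statement 2. For the converse take unit capacities. ∎

A *dijoin* is a set of arcs meeting every directed cut. A digraph is *source–sink connected* if every source strong component can reach every sink strong component.

**Corollary 7.** *Let $D_0=(V,A_0)$ be source–sink connected and not strongly connected, with nonnegative integer capacities. Then the linear program for packing dijoins has an integral optimal extreme point, supported on at most $|A_0|$ independent dijoins. The same holds, with the bound $|A|$, for packing those subsets of an arbitrary capacitated arc set $A$ whose addition makes $D_0$ strongly connected.*

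**Proof.** Let $\mathcal C$ consist of the nonempty proper subsets of $V$ entered by no arc of $A_0$. This family is crossing. Every member contains a source component and misses a sink component. If $X_2\cup X_3=V$, then $X_3$ contains a sink component, and hence all source components. So no member is disjoint from $X_3$, and (S) holds. Theorem 5 gives the second assertion. For the first, let $A$ consist of the reversed arcs of $A_0$. ∎

Some hypothesis on $D_0$ is needed. In a general capacitated digraph there may be no integer optimal packing of dijoins at all [13].

The proof of Theorem 5 is constructive. It can be arranged as the following scheme.

0. Make $w$ critical as in Lemma 2(b), and delete the arcs of capacity zero.
1. If a tight member is neither minimal nor maximal, solve the two subproblems of Case 1 and join their solutions.
2. Otherwise, if there are arcs $a,b$ as in Case 2, solve the problem for $w'$ and apply $\varphi$.
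3. Otherwise run Phases 1 and 2 on the system of Case 3, keeping only the classes with $r>0$.

The number of operations is polynomial in $|V|+|A|$, whatever the size of $w$. The sets used in Step 1 are distinct and no two of them cross, so there are $O(|V|)$ of them. Step 2 adds one arc, which belongs to $E$. It either removes an arc of $A_1\cup A_2$ or creates a tight set for Step 1. Hence every subproblem has $m=O(|A|+|V|)$ arcs, and Step 2 occurs at most $m+1$ times in a row. In Step 3 the number of classes with $r>0$ never decreases and ends at $m$ or less, because the final coverings are independent. So at most $m^2$ polytopes $Q_\rho$ and $m^3$ minima (5) are considered. Thus the scheme runs in polynomial time provided that these optimizations, and the searches in $\mathcal C$, are done by polynomial routines.

The following example shows that the rule of [3], which orders the single variables arbitrarily, does not carry over to these systems.

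**Example.** Let $G$ consist of three paths $c\,a_i\,b_i\,c'$, $i=1,2,3$, with unit capacities. The graph is bipartite, so its edge covers are the coverings of a two-sided system with $A_1=A_2=\emptyset$. The minimum degree is $2$. Let $J_0$ consist of the six edges at $c$ and $c'$, and let

$$J_i=\{ca_i,\ b_ic'\}\cup\{a_jb_j\mid j\ne i\},\qquad i=1,2,3 .$$

Giving weight $\frac12$ to each of $J_0,\dots,J_3$ is optimal. In any optimal solution, the three edges at $c$ yield $3x_{J_0}+(2-x_{J_0})\le3$. So for every ordering that starts with $J_0$, the lexicomaximal optimal solution has $x_{J_0}=\frac12$. On the other hand, $J_1$ and its complement form an integral optimal extreme point.

We end with an application of Phase 1 alone. It strengthens the supermodular colouring theorem of Schrijver [16], which asserts the existence of an integer point when $w=\mathbf 1$.

**Theorem 8.** *For $i=1,2$, let $\mathcal F_i$ be a family of subsets of a finite set $E$ that is closed under union and intersection of intersecting members. Let $g_i:\mathcal F_i\to\mathbb Z$ be supermodular on intersecting pairs. Let $k\ge1$ be an integer, and let $w\in\mathbb Z^E$ satisfy $0\le w\le k$ and $g_i(X)\le\min(k,w(X))$ for all $X\in\mathcal F_i$. Then the polytope of all $x\ge0$, indexed by the subsets $H$ of $E$, with*

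$$\sum_Hx_H=k,\qquad\sum_Hx_H\chi_H=w,\qquad\sum_{H:\,H\cap X\ne\emptyset}x_H\ge g_i(X)\quad(X\in\mathcal F_i,\ i=1,2)$$

*has an integer extreme point.*

**Proof.** On each side, regard $e\in E$ as an arc from a new root to the vertex $e$. Run Phase 1 on the set of all subsets of $E$, with the submodular function $k-g_i(X)$ in place of $w(\delta(X)\setminus E)$ in (3). The hypotheses give (3) at the start. In a class of weight $t$ that uses the vector $v$, the sets missing $X$ have weight at least $(t-v(X))^+$. So (∗) holds as before. The final classes are single sets $H$, and (3) says that their integers $r_H$ form a point of the polytope. By (∗), this point is the unique lexicomaximal one, and hence it is extreme. ∎

We do not know whether a rule independent of $w$, as in Theorem 4, exists for all the families of Theorem 5. Nor do we settle the opening question for arbitrary 0–1 matrices $M$.
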